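\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gph}{gph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Metric subregularity of maximally monotone operators\\ in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arag\'on Artacho and Geoffroy proved that the subdifferential of a lower semicontinuous convex function on a Banach space is metrically subregular exactly when the function grows quadratically. We extend this theorem to every maximally monotone operator on a reflexive space, and to every operator of type~(D) on an arbitrary Banach space. The function is replaced by a potential, obtained by integrating the residual of the operator along curves. For a subdifferential this potential is the tilted function itself, and the growth constant that we obtain is optimal. We also show that the equivalence fails for some maximally monotone operator on every nonreflexive space, so that its validity characterizes reflexivity. As consequences, we characterize subregularity by a {\L}ojasiewicz inequality and treat a class of nonmonotone generalized equations.
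\end{abstract}

\noindent{\bf Keywords:} Monotone operator, subdifferential, metric subregularity, quadratic growth, reflexivity\\

\noindent{\bf AMS Subject Classification:} 47H05, 49J52, 49J53, 46B10.

\section{Introduction and preliminaries}

Let $f$ be a proper lower semicontinuous convex function on a Banach space, and let $\by^*\in\partial f(\bx)$. In~\cite[Th.~2.1]{AG14}, extending their Hilbert space result~\cite{AG08}, Arag\'on Artacho and Geoffroy proved that $\partial f$ is metrically subregular at $\bx$ for $\by^*$ if and only if, for some $c>0$,
\begin{equation}\label{AG}
f(x)-f(\bx)-\langle\by^*,x-\bx\rangle\geq c\,d^2\big(x,(\partial f)^{-1}(\by^*)\big)\quad\text{for all $x$ near $\bx$.}
\end{equation}
In their theorem, subregularity with constant $\kappa$ gives every $c<1/(4\kappa)$.

Shortly afterwards, Drusvyatskiy, Mordukhovich and Nghia~\cite{DMN14} raised this bound to the optimal value $1/(2\kappa)$; see also the error bounds of Az\'e and Corvellec~\cite{AC14} in complete metric spaces. The equivalence has since been carried over to several classes of nonconvex functions. It holds at isolated minimizers of subdifferentially continuous functions that are semi-algebraic~\cite{DI15}, or prox-regular and twice epi-differentiable~\cite{CHNT21}, and at all local minimizers of $C^2$ functions~\cite{RB}. In each of these results the operator is a subdifferential. For saddle point problems, growth conditions on normalized or smoothed duality gaps were introduced in~\cite{AHLL23,F}. Recently, Ding, Lu and Yang~\cite{DLY} proved that subregularity of the saddle point mapping of a conic program in Euclidean space is equivalent to quadratic growth of a localized smoothed gap, and extended their analysis to convex composite programs.

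We prove here that neither an objective function nor a Lagrangian is needed. To a maximally monotone operator we attach a potential, which for $\partial f$ is exactly the left-hand side of~\eqref{AG}. Its quadratic growth characterizes subregularity for all operators of type~(D). This class contains every convex subdifferential and every maximally monotone operator on a reflexive space, and hence the operators of monotone variational inequalities and convex--concave saddle point problems in such spaces. On no nonreflexive space can the type~(D) assumption be dropped.

In what follows $X$ is a real Banach space with dual $X^*$, and $\ball_a(x)$ is the closed ball with center $x$ and radius $a$. The distance from $x$ to a set $C$ is $d(x,C)$, with $d(x,\emptyset)=\infty$. We write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$. For $p=(x,x^*)\in X\times X^*$ we put $\pi(p):=\langle x^*,x\rangle$. A mapping $T:X\tto X^*$ is \emph{monotone} if $\pi(p-p')\geq0$ for all $p,p'$ in its graph $\gph T$, and \emph{maximally monotone} if, moreover, it has no proper monotone extension. In the latter case $\gph T$ is closed and each set $T^{-1}(y^*)$ is closed and convex.

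\begin{definition}
Let $\by^*\in T(\bx)$. The mapping $T:X\tto X^*$ is \emph{metrically subregular} at $\bx$ for $\by^*$ with constant $\kappa>0$ if
\[
d\big(x,T^{-1}(\by^*)\big)\leq\kappa\, d\big(\by^*,T(x)\big)\quad\text{for all $x$ near $\bx$.}
\]
It is \emph{strongly subregular} there if the same holds with $\|x-\bx\|$ on the left-hand side.
\end{definition}

Once $T$ and $\by^*\in T(\bx)$ are fixed, we denote the solution set and the \emph{residual} by
\[
S:=T^{-1}(\by^*),\qquad m(x):=d\big(\by^*,T(x)\big).
\]
If $T$ is maximally monotone, then $m$ vanishes exactly on $S$ and is lower semicontinuous. Indeed, if $x_k\to x$ and the $x_k^*\in T(x_k)$ are bounded, maximality puts every weak$^*$ cluster point of $(x_k^*)$ in $T(x)$.

\begin{definition}
Suppose that $m$ is lower semicontinuous. The \emph{potential} of $T$ for $\by^*$ is the function $V_T:X\to[0,\infty]$ given by
\[
V_T(x):=\inf\int_0^L m(\gamma(t))\,dt,
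\]
where the infimum runs over all rectifiable curves $\gamma:[0,L]\to X$, parametrized by arc length, with $\gamma(0)=x$ and $\gamma(L)\in S$. We call the integral the \emph{cost} of $\gamma$.
\end{definition}

This is the classical optimal control formula for the eikonal equation $\|\nabla V\|=m$ with $V=0$ on $S$; see~\cite{L82}. In our setting $m$ may be infinite on a dense set, and it is not clear beforehand that curves of finite cost exist.

\begin{definition}
A maximally monotone mapping $T:X\tto X^*$ is \emph{of type~(D)} if, for all $(x,x^*)\in X\times X^*$ and $\lambda>0$,
\begin{equation}\label{typeD}
\inf\Big\{\frac\lambda2\|y\|^2+\frac1{2\lambda}\|y^*\|^2+\langle y^*,y\rangle\ \Big|\ (x+y,x^*+y^*)\in\gph T\Big\}=0 .
\end{equation}
\end{definition}

This is equivalent to the original definition of Gossez~\cite{G71}, as shown by Marques Alves and Svaiter~\cite{MS10,MS11}; we only use~\eqref{typeD}. Our main tool is the following known result. Its first case is Rockafellar's surjectivity theorem, in the form given in~\cite{SZ04}, and its second case goes back to~\cite{G71}.

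\begin{theorem}\label{th:tool}
Every maximally monotone mapping on a reflexive Banach space is of type~(D). So is $\partial f$, for every Banach space $X$ and every $f\in\Gamma(X)$.
\end{theorem}

We apply~\eqref{typeD} in the form of the negative alignment of Simons~\cite{S99}. Let $(y_k,y_k^*)$ be a minimizing sequence in~\eqref{typeD}. Monotonicity against one fixed point of $\gph T$ gives $\langle y_k^*,y_k\rangle\geq-C(1+\|y_k\|+\|y_k^*\|)$ for some $C$, so the sequence is bounded. The expression in~\eqref{typeD} is the sum of the nonnegative terms $(\lambda\|y\|-\|y^*\|)^2/(2\lambda)$ and $\|y\|\|y^*\|+\langle y^*,y\rangle$. Hence, along a subsequence and for some $\sigma\geq0$,
\begin{equation}\label{align}
\|y_k\|\to\sigma,\qquad\|y_k^*\|\to\lambda\sigma,\qquad\langle y_k^*,y_k\rangle\to-\lambda\sigma^2 .
\end{equation}

Section~2 contains the characterization of metric subregularity and the computation of the potential of a subdifferential. Section~3 deals with strong subregularity and shows that both characterizations fail on nonreflexive spaces for general maximally monotone operators. Section~4 is devoted to consequences.

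\section{Characterization of metric subregularity}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $X$ be a Banach space, let $T:X\tto X^*$ be maximally monotone of type~(D), and let $\by^*\in T(\bx)$. Then $T$ is metrically subregular at $\bx$ for $\by^*$ if and only if there are $c>0$ and a neighborhood $U$ of $\bx$ with
\begin{equation}\label{growth}
V_T(x)\geq c\,d^2\big(x,T^{-1}(\by^*)\big)\quad\text{for all }x\in U.
\end{equation}
More precisely, subregularity with constant $\kappa$ implies~\eqref{growth} with $c=1/(2\kappa)$, and~\eqref{growth} implies subregularity with constant $3/c$.
\end{theorem}

The difficulty lies in passing from a bound on integrals of $m$ to a bound on $m$ at every point. In a Hilbert space, Minty's parametrization~\cite{M62} supplies Lipschitz curves in $\gph T$. In a Banach space resolvents need not be Lipschitz, and we build curves by repeated bisection instead. At each step the error is split unevenly between $X$ and $X^*$, so that the primal component has finite length while the dual one remains continuous.

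\begin{lemma}\label{lem:curve}
Let $T$ be of type~(D), let $p_i=(x_i,x_i^*)\in\gph T$ for $i=0,1$, and let $\alpha,\beta>0$ satisfy $6\pi(p_1-p_0)\leq\alpha\beta$. Then there is a continuous path $(\gamma,\gamma^*):[0,1]\to\gph T$ from $p_0$ to $p_1$ such that
\[
\operatorname{length}(\gamma)\leq\|x_1-x_0\|+\alpha,\qquad\|\gamma^*(t)-(1-t)x_0^*-tx_1^*\|\leq\beta\quad\text{for all }t\in[0,1].
\]
\end{lemma}

\begin{proof}
We first describe one bisection. Let $p,p'\in\gph T$ and $\delta:=\pi(p-p')$. For $e=(y,y^*)$ and $p'':=\frac12(p+p')+e$, the parallelogram law for the quadratic form $\pi$ reads
\begin{equation}\label{par}
\pi(p-p'')+\pi(p''-p')=\tfrac12\delta+2\pi(e).
\end{equation}
Thus $\pi(e)\geq-\delta/4$ whenever $p''\in\gph T$. Let $a,b\geq0$, and suppose that either $\delta=0$ or $ab>\delta/4$. We claim that $e$ can be chosen so that
\begin{equation}\label{bisect}
p''\in\gph T,\qquad\|y\|\leq a,\qquad\|y^*\|\leq b,\qquad\pi(p-p'')+\pi(p''-p')\leq\tfrac12\delta .
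\end{equation}
If $\delta=0$, the midpoint $\frac12(p+p')$ lies in $\gph T$ by maximality, and we take $e=0$. Otherwise, apply~\eqref{align} at the midpoint with $\lambda=b/a$. Then $\lambda\sigma^2\leq\delta/4<ab$, so $\sigma<a$ and $\lambda\sigma<b$. If $\sigma=0$, the midpoint belongs to the closed set $\gph T$ and $e=0$ works again. If $\sigma>0$, then $e=(y_k,y_k^*)$ has $\pi(e)<0$ for large $k$, and~\eqref{bisect} follows from~\eqref{par}.

Next we define points $p_t\in\gph T$ at the dyadic numbers $t\in[0,1]$, one generation at a time. For a dyadic interval $I=[t,t']$ write $\delta_I:=\pi(p_t-p_{t'})\geq0$. Suppose that $p_t$ is defined at the multiples of $2^{-k}$ and that
\begin{equation}\label{budget}
\sum_{|I|=2^{-k}}\delta_I\leq 2^{-k}\alpha\beta/6,
\end{equation}
as is the case for $k=0$. With $\theta:=2^{-1/2}$, put
\[
a_I:=3(1-\theta)\theta^{-k}\delta_I/\beta,\qquad b_k:=(1-\theta)\theta^k\beta .
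\]
We have $a_Ib_k=3(1-\theta)^2\delta_I$ and $3(1-\theta)^2>1/4$. So~\eqref{bisect}, with $a=a_I$ and $b=b_k$, provides a point of $\gph T$, which we assign to the midpoint of $I$. The last inequality in~\eqref{bisect} yields~\eqref{budget} for $k+1$. Note also that, by~\eqref{budget},
\[
2\sum_{|I|=2^{-k}}a_I\leq(1-\theta)\theta^k\alpha .
\]

Let $(\gamma_k,\gamma_k^*)$ be the piecewise affine interpolant of the points $p_t$ at the multiples of $2^{-k}$. Then $\sup\|\gamma_{k+1}^*-\gamma_k^*\|\leq(1-\theta)\theta^k\beta$, while both $\sup\|\gamma_{k+1}-\gamma_k\|$ and $\operatorname{length}(\gamma_{k+1})-\operatorname{length}(\gamma_k)$ are at most $(1-\theta)\theta^k\alpha$. The interpolants therefore converge uniformly to a continuous path $(\gamma,\gamma^*)$. It satisfies the two stated bounds, length being lower semicontinuous under uniform convergence. It lies in the closed set $\gph T$ at all dyadic times, hence at all times.
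\end{proof}

We shall use the lemma in the following form. Let $w^*\in X^*$, $\mu,\eta>0$ and $r\geq0$, and suppose that $p_0,p_1\in\gph T$ satisfy
\begin{equation}\label{hyp}
\|x_0^*-w^*\|\leq\mu,\quad\|x_1^*-w^*\|\leq\mu,\quad\|x_0-x_1\|\leq r,\quad6\pi(p_1-p_0)\leq\eta^2\mu r .
\end{equation}
Take $\alpha=\eta r$ and $\beta=\eta\mu$, or a constant curve if $r=0$. We obtain a curve $\gamma$ from $x_0$ to $x_1$ with
\begin{equation}\label{curve}
\operatorname{length}(\gamma)\leq(1+\eta)r,\qquad d\big(w^*,T(\gamma(t))\big)\leq(1+\eta)\mu\quad\text{for all }t.
\end{equation}
When $w^*=\by^*$, concatenation of curves then gives
\begin{equation}\label{step}
V_T(x_0)\leq V_T(x_1)+(1+\eta)^2\mu r .
\end{equation}
The last condition in~\eqref{hyp} follows from the other three if $\eta=4$, and also if $\eta=\sqrt6$ and $x_1^*=w^*$. Since $(1+\sqrt6)^2<12$, we get in particular
\begin{equation}\label{crude}
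V_T(x)\leq12\,\|x^*-\by^*\|\,\|x-s\|\quad\text{for all }(x,x^*)\in\gph T,\ s\in S .
\end{equation}
(If the right-hand side is zero, then $x\in S$.) This estimate can be improved to the following substitute for the subgradient inequality.

\begin{proposition}\label{prop:ineq}
Let $T$ be of type~(D). For all $(x,x^*)\in\gph T$ and $s\in S$,
\[
V_T(x)\leq\|x^*-\by^*\|\,\|x-s\|+2\langle x^*-\by^*,x-s\rangle .
\]
Consequently, $V_T(x)\leq3\,m(x)\,d(x,S)$ whenever $T(x)\neq\emptyset$.
\end{proposition}

\begin{proof}
After a translation, $s=0$ and $\by^*=0$. For $p=(x,x^*)\in\gph T$ put $W(p):=\|x\|\|x^*\|+2\pi(p)$. As $\pi(p)\geq0$, we have $\|x\|\|x^*\|\leq W(p)\leq3\|x\|\|x^*\|$. We claim that there are absolute constants $t_0,K>0$ such that, for each $t\in(0,t_0)$ and $p\in\gph T$, some $p'=(x',x'^*)\in\gph T$ satisfies
\begin{equation}\label{claim}
W(p')\leq(1-t/4)W(p),\qquad V_T(x)\leq V_T(x')+(1+K\sqrt t\,)\big(W(p)-W(p')\big).
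\end{equation}
Iterating~\eqref{claim} produces points at which $W$ tends to zero, and so does $V_T$ by~\eqref{crude}. Summing gives $V_T(x)\leq(1+K\sqrt t\,)W(p)$, and the proposition follows as $t\downarrow0$.

If $W(p)=0$, then~\eqref{claim} holds with $p'=p$. Otherwise, replace $T$ by $z\mapsto T(\|x\|z)/\|x^*\|$. This mapping is of type~(D), and $V_T$ and $W$ are both divided by $\|x\|\|x^*\|$ at corresponding points. We may thus assume that $\|x\|=\|x^*\|=1$.

Apply~\eqref{align} at $(1-t)p$ with $\lambda=2$, write $\sigma=t\tau$, and set
\[
p_k=(x_k,x_k^*):=(1-t)p+(y_k,y_k^*)\in\gph T.
\]
Along a subsequence, $\langle y_k^*,x\rangle+\langle x^*,y_k\rangle$ converges to some $\ell$ with $|\ell|\leq3t\tau$. By monotonicity,
\[
0\leq\lim_k\pi(p_k-p)=t^2\pi(p)-t\ell-2t^2\tau^2 .
\]
Hence $\ell\leq t(\pi(p)-2\tau^2)$ and $2\tau^2\leq1+3\tau$, so $\tau<2$. With absolute constants in the $O$-terms, it follows that
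\begin{align*}
\limsup_k\|x_k\|\|x_k^*\|&\leq(1-t+t\tau)(1-t+2t\tau)=1-2t+3t\tau+O(t^2),\\
\lim_k\pi(p_k)&=(1-t)^2\pi(p)+(1-t)\ell-2t^2\tau^2\leq\pi(p)-2t\tau^2 .
\end{align*}
Since $2-3\tau+4\tau^2=1+\tau+(1-2\tau)^2$, for large $k$ we have
\begin{equation}\label{drop}
W(p)-W(p_k)\geq t(1+\tau)-O(t^2).
\end{equation}
Because $W(p)\leq3$, this gives the first inequality in~\eqref{claim} for $p'=p_k$ and small $t$. For large $k$ we also have
\[
\|x_k-x\|\leq r:=t(1+\tau)+t^2,\qquad\|x_k^*\|\leq\mu:=1+3t,\qquad\|x_k^*-x^*\|\leq5t .
\]
Thus~\eqref{hyp} holds for $p$ and $p_k$ with $w^*=0$ and $\eta=\sqrt{30t}$. By~\eqref{step}, $V_T(x)\leq V_T(x_k)+(1+O(\sqrt t\,))\,t(1+\tau)$. Together with~\eqref{drop}, this is the second inequality in~\eqref{claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that~\eqref{growth} holds, and take $x\in U$ with $T(x)\neq\emptyset$. Proposition~\ref{prop:ineq} gives $c\,d^2(x,S)\leq3\,m(x)\,d(x,S)$. Hence $d(x,S)\leq(3/c)\,m(x)$, an inequality which is trivial when $T(x)=\emptyset$.

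Conversely, suppose that $d(z,S)\leq\kappa\,m(z)$ on $\ball_a(\bx)$. Let $x\in\ball_{a/2}(\bx)$ and $D:=d(x,S)\leq a/2$. A curve $\gamma$ from $x$ to $S$, parametrized by arc length, has length at least $D$. For $t\leq D$ it satisfies $\gamma(t)\in\ball_a(\bx)$ and $d(\gamma(t),S)\geq D-t$. Its cost is therefore at least $\int_0^D(D-t)/\kappa\,dt=D^2/(2\kappa)$.
\end{proof}

We now show that~\eqref{growth} is precisely~\eqref{AG} when $T$ is a subdifferential. It is known that a convex function bounded below is determined, up to a constant, by the least norms of its subgradients~\cite{PSV21,TZ23}. The next result gives a formula that recovers it when it has a minimizer. The inequality ``$\geq$'' is the upper gradient property of the slope~\cite[Th.~1.2.5]{AGS}; we include its short proof.

\begin{theorem}\label{th:subdiff}
Let $X$ be a Banach space, $f\in\Gamma(X)$ and $\by^*\in\partial f(\bx)$. Then
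\[
V_{\partial f}(x)=f(x)-f(\bx)-\langle\by^*,x-\bx\rangle\quad\text{for all }x\in X.
\]
\end{theorem}

\begin{proof}
Subtracting an affine function, we may assume that $\by^*=0$ and $\min f=f(\bx)=0$. Then $S=f^{-1}(0)$. Write $V:=V_{\partial f}$.

Let $\gamma:[0,L]\to X$ be a curve of finite cost from $x\notin S$ to $S$, parametrized by arc length, and put $g:=m\circ\gamma$. The subgradient inequality gives $f(\gamma(t))\leq f(\gamma(t'))+g(t)|t-t'|$ whenever $g(t)<\infty$. Fix $h\in(0,L)$. Using this inequality along $t,t+h,t+2h,\ldots$ and finally $L$, we get
\[
f(\gamma(t))\leq h\sum_{j\geq0,\ t+jh\leq L}g(t+jh)\quad\text{for almost all }t\in(0,h).
\]
Averaging yields $\frac1h\int_0^hf(\gamma(t))\,dt\leq\int_0^Lg$. Letting $h\downarrow0$ and using lower semicontinuity, we obtain $f(x)\leq\int_0^Lg$. Thus $f\leq V$.

For the reverse inequality, note that for any $x\in X$, $\mu>0$ and $\theta\in(0,1)$ there is $(z,z^*)\in\gph\partial f$ with
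\begin{equation}\label{ek}
\|z^*\|\leq\mu,\qquad f(x)-f(z)\geq\langle z^*,x-z\rangle\geq\theta\mu\|x-z\| .
\end{equation}
Indeed, Ekeland's principle~\cite{E74}, applied to the nonnegative function $f+\frac{1+\theta}2\mu\|\cdot-x\|$, provides a point $z$ that minimizes $f+\frac{1+\theta}2\mu\|\cdot-x\|+\frac{1-\theta}2\mu\|\cdot-z\|$. The convex sum rule then gives $z^*$.

Suppose first that $\partial f(x)\neq\emptyset$. Put $x_0:=x$, and choose $x_0^*\in\partial f(x)$, $\mu_0>\|x_0^*\|$ and $\theta\in(0,1)$. Let $\mu_j:=\theta^j\mu_0$, and define $(x_{j+1},x_{j+1}^*)$ by applying~\eqref{ek} at $x_j$ with $\mu=\mu_{j+1}$. With $r_j:=\|x_j-x_{j+1}\|$, we have
\[
\sum_j\mu_jr_j\leq\theta^{-2}f(x),\qquad\langle x_j^*-x_{j+1}^*,x_j-x_{j+1}\rangle\leq(1-\theta^2)\mu_jr_j .
\]
So~\eqref{step} applies to consecutive points with $\eta:=\sqrt{6(1-\theta^2)}$, and
\[
V(x)\leq(1+\eta)^2\theta^{-2}f(x)+V(x_n)\quad\text{for all }n.
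\]
By~\eqref{crude} and dominated convergence,
\[
V(x_n)\leq12\mu_n\|x_n-\bx\|\leq12\Big(\mu_n\|x-\bx\|+\sum_{j<n}\theta^{n-j}\mu_jr_j\Big)\to0 .
\]
Letting $\theta\uparrow1$, we conclude that $V(x)\leq f(x)$.

Finally, let $x$ be any point with $f(x)<\infty$. Take $(z_k,z_k^*)$ from~\eqref{ek} with $\mu=4^k$ and $\theta=1/2$, and put $a_k:=4^k\|x-z_k\|$. Then $f(z_k)\leq f(x)$ and $a_k\leq2f(x)$, so $z_k\to x$. Moreover,
\[
f(z_{k+1})-f(z_k)\geq\langle z_k^*,x-z_k\rangle+\langle z_k^*,z_{k+1}-x\rangle\geq\tfrac12a_k-\tfrac14a_{k+1},
\]
and summing shows that $\sum_ka_k\leq6f(x)$. By~\eqref{curve} with $\eta=4$ and $\mu=4^{k+1}$, the points $z_{k+1}$ and $z_k$ are joined by a curve of length at most $5\cdot4^{-k}(a_k+a_{k+1})$ and cost at most $100(a_k+a_{k+1})$. These curves for $k\geq n$, together with their limit point $x$, form a rectifiable curve from $x$ to $z_n$. Since $V(z_n)\leq f(z_n)\leq f(x)$, we obtain $V(x)\leq f(x)+200\sum_{k\geq n}a_k$. It remains to let $n\to\infty$.
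\end{proof}

\begin{rem}~
\begin{enumerate}
\item The constant $1/(2\kappa)$ in Theorem~\ref{th:main} is optimal, as $T(x)=x/\kappa$ on $\R$ shows. We do not know the best value of the factor $3$. For $T=\partial f$ it can be replaced by $1$, since Theorem~\ref{th:subdiff} gives $V_T(x)\leq\langle x^*-\by^*,x-s\rangle$ for $x^*\in T(x)$ and $s\in S$. Thus~\cite[Th.~2.1]{AG14} is recovered in full.
\item The same proof applies to every exponent $\nu>0$. An estimate $d^\nu(x,S)\leq\kappa\,m(x)$ holds near $\bx$ for some $\kappa>0$ if and only if $V_T(x)\geq c\,d^{\nu+1}(x,S)$ near $\bx$ for some $c>0$.
\item If $A$ is a bounded linear monotone operator on a Hilbert space and $\by^*=0$, then $A$ and $(A^*A)^{1/2}$ have the same residual. Hence $V_A(x)=\frac12\langle(A^*A)^{1/2}x,x\rangle$. For a rotation of the plane by a right angle this is $\frac12\|x\|^2$, although $\langle Ax,x\rangle\equiv0$.
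\item One need not compute $V_T$ to use the theorem. Any $C^1$ function $\varphi$, convex or not, that vanishes on $S$ and satisfies $\|\nabla\varphi\|\leq m$ is a minorant of $V_T$. Quadratic growth of one such function is therefore enough for subregularity.
\end{enumerate}
\end{rem}

\section{Characterization of strong metric subregularity}

Theorem~\ref{th:main} yields the following extension of~\cite[Th.~3.1]{AG14}.

\begin{corollary}\label{cor:strong}
Let $T:X\tto X^*$ be maximally monotone of type~(D), and let $\by^*\in T(\bx)$. Then $T$ is strongly subregular at $\bx$ for $\by^*$ if and only if, for some $c>0$,
\[
V_T(x)\geq c\|x-\bx\|^2\quad\text{for all $x$ near $\bx$.}
\]
The constants are related as in Theorem~\ref{th:main}.
\end{corollary}

\begin{proof}
Both $m$ and $V_T$ vanish on $S$, so either condition makes $\bx$ an isolated point of the convex set $S$. Then $S=\{\bx\}$, and Theorem~\ref{th:main} applies.
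\end{proof}

On a reflexive space these characterizations hold for all maximally monotone operators. No other Banach space has this property.

\begin{theorem}[Characterization of reflexivity]\label{th:refl}
For a Banach space $X$, the following are equivalent.\smallbreak
\noindent{\rm(i)} $X$ is reflexive.\smallbreak
\noindent{\rm(ii)} The equivalence in Theorem~\ref{th:main} holds for every maximally monotone $T:X\tto X^*$.\smallbreak
\noindent{\rm(iii)} The equivalence in Corollary~\ref{cor:strong} holds for every maximally monotone $T:X\tto X^*$.
\end{theorem}

\begin{proof}
{\bf(i) $\Rightarrow$ (ii)} follows from Theorems~\ref{th:tool} and~\ref{th:main}, and {\bf(ii) $\Rightarrow$ (iii)} is the proof of Corollary~\ref{cor:strong}.

\noindent{\bf(iii) $\Rightarrow$ (i).} Let $X$ be nonreflexive. We construct a maximally monotone $T$ with $T^{-1}(0)=\{0\}$ whose potential grows quadratically, but which is not subregular at $0$ for $0$. These properties survive equivalent renorming. We may therefore assume that $X=\R\times Y$ with $Y$ nonreflexive and $\|(\xi,y)\|=\max\{|\xi|,\|y\|\}$.

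\smallskip
\emph{Step 1: a monotone subset of $Y\times Y^*$.} By James's characterization of nonreflexive spaces~\cite{J64}, there are $u_n\in Y$ and $u_n^*\in Y^*$ with $\|u_n\|\leq2$ and $\|u_n^*\|\leq1$ such that $\langle u_n^*,u_k\rangle$ is $1$ for $n\leq k$ and $0$ for $n>k$. Let $u^*$ be a weak$^*$ cluster point of $(u_{2n}^*)$; it vanishes at every $u_k$. Put
\[
a_n:=-u_{2n-1}-u_{2n},\qquad a_n^*:=u_{2n}^*-u^* .
\]
Then $\|a_n\|\leq4$, $\|a_n^*\|\leq2$, and $0$ is a weak$^*$ cluster point of $(a_n^*)$. Also, $\langle a_n^*,a_k\rangle$ equals $-2$, $-1$ or $0$ according as $n<k$, $n=k$ or $n>k$. Define
\[
M:=\{(a_n,a_n^*)\mid n\geq1\}\cup\{(b,b^*)\mid\|b\|=\|b^*\|=7,\ \langle b^*,b\rangle=49\}.
\]
This set is monotone. Indeed, $\pi$ of a difference is $0$ for two points of the first kind, nonnegative for two of the second kind, and at least $49-28-14-1>0$ for one of each.

Let $\psi(y,y^*):=\inf_{(v,v^*)\in M}\langle y^*-v^*,y-v\rangle$. Choosing $b=7y/\|y\|$ shows that
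\begin{equation}\label{psi1}
\psi(y,y^*)\leq-6(\|y\|-7)\quad\text{if }\|y\|\geq7\text{ and }\|y^*\|\leq1 .
\end{equation}
Furthermore,
\begin{equation}\label{psi2}
\psi(y,y^*)\leq-\tfrac12\quad\text{for all }y\in Y,\text{ if }\|y^*\|\leq\tfrac1{24}.
\end{equation}
For $\|y\|\geq8$ this follows from~\eqref{psi1}. For $\|y\|\leq8$ we have $\langle y^*-a_n^*,y-a_n\rangle\leq\frac12-\langle a_n^*,y\rangle-1$, and $0$ is a cluster value of $\langle a_n^*,y\rangle$.

\smallskip
\emph{Step 2: the operator.} Put $q:=2^{-1/1000}$ and $\eps:=(1-q)/300$, and note that $1-q<1/1200$. For $t>0$ and $(v,v^*)\in Y\times Y^*$, let
\[
P_t(v,v^*):=\big((t,\eps t^2v),(t^2,tv^*)\big)\in X\times X^* .
\]
Let $E$ be the set of integer powers of $q$ that lie in $\bigcup_{j\geq0}[8^{-j}/4,\,8^{-j}/2]$. Consider the three families of points
\begin{itemize}
\item[(a)] $P_t(v,v^*)$, with $t\in E$ and $(v,v^*)\in M$;
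\item[(b)] $P_t(0,0)$, with $t=8^{-j}$ and $j\geq0$;
\item[(c)] $((0,0),(\tau,0))$, with $\tau\leq0$.
\end{itemize}
We check that their union is monotone. For $0<r\leq1$,
\begin{equation}\label{pair}
t^{-3}\pi\big(P_t(v,v^*)-P_{rt}(w,w^*)\big)=(1-r)(1-r^2)+\eps\langle v^*-rw^*,v-r^2w\rangle .
\end{equation}
For two points of kind (a), the last pairing equals
\[
\langle v^*-w^*,v-w\rangle+(1-r)\langle w^*,v\rangle+(1-r^2)\langle v^*,w\rangle-(1-r^3)\langle w^*,w\rangle\geq-294(1-r).
\]
Here $r=1$ or $r\leq q$, so~\eqref{pair} is nonnegative. If one point is of kind (b) and the other is a different point of kind (a) or (b), then $r\leq1/2$ and~\eqref{pair} is at least $3/8-\eps$. A point of kind (c) against one of kind (a) or (b) gives $t(t^2-\tau)+\eps t^3\langle v^*,v\rangle\geq(1-\eps)t^3$. Two points of kind (c) give $0$.

By Zorn's lemma there is a maximally monotone $T$ whose graph contains all these points. Then $0\in T(0)$. Letting $\tau\to-\infty$ in (c) shows that $\xi\geq0$ whenever $T(\xi,y)\neq\emptyset$.

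\smallskip
\emph{Step 3: the residual is large on annuli.} Take $\by^*=0$. We claim that
\begin{equation}\label{annuli}
m(x)\geq\|x\|/25\quad\text{if }8^{-j}/4<\|x\|\leq8^{-j}/2\text{ for some }j\geq0 .
\end{equation}
For such an $x=(\xi,y)$, choose $t$ with $t,qt\in E$ and $qt<\|x\|\leq t$. If the claim fails, some $(\xi^*,y^*)\in T(x)$ has $|\xi^*|+\|y^*\|\leq t/25\leq qt/24$. Monotonicity against the points (a) gives, for $\rho\in\{t,qt\}$,
\begin{equation}\label{test}
0\leq(\xi-\rho)(\xi^*-\rho^2)+\eps\rho^3\,\psi\big(y/(\eps\rho^2),\,y^*/\rho\big).
\end{equation}
Suppose first that $\|y\|>qt$. Since $0\leq\xi\leq t\leq1$, relations~\eqref{psi1} and~\eqref{test} with $\rho=t$ give
\[
0\leq2t^2-6t(qt-7\eps t^2)<0,
\]
which is absurd. Hence $qt<\xi\leq t$. By~\eqref{psi2} and~\eqref{test}, $(\xi-\rho)(\xi^*-\rho^2)\geq\eps\rho^3/2$ for both values of $\rho$. For $\rho=qt$ this forces $\xi^*>q^2t^2$, and then $\rho=t$ gives
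\[
\tfrac12\eps t^3\leq(t-\xi)(t^2-\xi^*)\leq(1-q)(1-q^2)t^3\leq2(1-q)^2t^3 .
\]
Thus $1-q\geq1/1200$, a contradiction. This proves~\eqref{annuli}.

\smallskip
\emph{Step 4: conclusion.} The convex set $S=T^{-1}(0)$ contains $0$ and misses the annuli in~\eqref{annuli}, so $S=\{0\}$. Given $x$ with $0<\|x\|\leq1$, choose $j\geq0$ so that $R:=8^{-j}/2$ lies in $(\|x\|/8,\|x\|]$. Every curve from $x$ to $0$ has length at least $R/2$ inside the annulus $\{z\mid R/2<\|z\|\leq R\}$, where $m\geq R/50$. Therefore
\[
V_T(x)\geq R^2/100\geq\|x\|^2/6400 .
\]
On the other hand, the points (b) show that $m(t,0)\leq t^2$ for $t=8^{-j}$. So $T$ is not metrically subregular at $0$ for $0$.
\end{proof}

\section{Consequences}

We close by extending two further results from subdifferentials to monotone operators.

\subsection{The {\L}ojasiewicz inequality}

For convex functions, quadratic growth is equivalent to the {\L}ojasiewicz gradient inequality with exponent $1/2$; see Bolte, Nguyen, Peypouquet and Suter~\cite{BNPS17}. The potential gives this inequality a meaning for any maximally monotone operator. The second half of the proof below adapts {\L}ojasiewicz's classical length estimate, with curves of almost minimal cost in place of gradient trajectories.

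\begin{corollary}
Let $T:X\tto X^*$ be maximally monotone of type~(D), and let $\by^*\in T(\bx)$. Then $T$ is metrically subregular at $\bx$ for $\by^*$ if and only if there are $C,a>0$ such that
\begin{equation}\label{loja}
V_T(x)\leq C\,d^2\big(\by^*,T(x)\big)\quad\text{for all }x\in\ball_a(\bx).
\end{equation}
More precisely, subregularity with constant $\kappa$ gives~\eqref{loja} with $C=3\kappa$, and~\eqref{loja} gives~\eqref{growth} with $c=1/(4C)$.
\end{corollary}

\begin{proof}
The first assertion about the constants follows from Proposition~\ref{prop:ineq}. By Theorem~\ref{th:main}, it remains to prove the second. Assume~\eqref{loja}, and suppose that $2\sqrt{CV_T(x)}<D:=d(x,S)$ for some $x\in\ball_{a/2}(\bx)$. Choose $\eps_k>0$ with $\eps_0\geq V_T(x)$ and $\sum_kh_k<D$, where $h_k:=2\sqrt{C\eps_k}$. Starting from $x_0:=x$, we construct points with $V_T(x_k)\leq\eps_k$ and $\|x_{k+1}-x_k\|\leq h_k$.

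Given $x_k$, take a curve $\gamma:[0,L]\to X$ from $x_k$ to $S$, parametrized by arc length, of cost at most $V_T(x_k)+\eps_{k+1}$. Since $\|x_k-x\|+h_k<D\leq a/2$, we have $L>h_k$ and $\gamma([0,h_k])\subset\ball_a(\bx)$. The function $\varphi(t):=\int_t^Lm(\gamma(t'))\,dt'-\eps_{k+1}$ satisfies
\[
\varphi(0)\leq\eps_k,\qquad\varphi(t)\leq V_T(\gamma(t))\leq\varphi(t)+\eps_{k+1}.
\]
If $\varphi$ were positive on $[0,h_k]$, then~\eqref{loja} would give $(\sqrt\varphi\,)'\leq-1/(2\sqrt C)$ almost everywhere there, and so $\sqrt{\varphi(h_k)}\leq0$. Hence $\varphi(t)\leq0$ for some $t\leq h_k$, and we set $x_{k+1}:=\gamma(t)$.

The points $x_k$ converge to some $z$ with $\|z-x\|<D$, so $z\notin S$. By lower semicontinuity, $m\geq b$ on $\ball_{2r}(z)$ for some $b,r>0$. Then $V_T\geq br$ on $\ball_r(z)$, which contradicts $V_T(x_k)\to0$.
\end{proof}

\subsection{Generalized equations}

By~\cite[Th.~3.1]{DMN14}, quadratic growth still implies subregularity of the subdifferential when the lack of convexity is small compared with the growth constant. The following is an analogue for generalized equations $\by^*\in F(x)+T(x)$, in which $F$ need be neither monotone nor a gradient. For continuous $F$, the residual of $F+T$ is lower semicontinuous by the argument of Section~1, so the potential $V_{F+T}$ is defined.

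\begin{corollary}
Let $T:X\tto X^*$ be maximally monotone of type~(D), let $F:X\to X^*$ be continuous on $X$ and Lipschitz with constant $\rho$ near $\bx$, and let $\by^*\in F(\bx)+T(\bx)$. Consider the condition
\begin{equation}\label{ge}
V_{F+T}(x)\geq c\,d^2\big(x,(F+T)^{-1}(\by^*)\big)\quad\text{for all $x$ near $\bx$.}
\end{equation}
If $F+T$ is metrically subregular at $\bx$ for $\by^*$ with constant $\kappa$, then~\eqref{ge} holds with $c=1/(2\kappa)$. If~\eqref{ge} holds with $c>24\rho$, then $F+T$ is metrically subregular there with constant $12/(c-24\rho)$.
\end{corollary}

\begin{proof}
The first assertion is proved as in Theorem~\ref{th:main}, where that implication did not use monotonicity. For the second, write $S:=(F+T)^{-1}(\by^*)$. Let $x\notin S$ be close to $\bx$, let $x^*\in T(x)$, and let $s\in S$ satisfy $r:=\|x-s\|\leq\|x-\bx\|$. Put
\[
w^*:=\by^*-F(s)\in T(s),\qquad e:=\|F(x)+x^*-\by^*\|,\qquad\mu:=e+\rho r .
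\]
Then~\eqref{hyp} holds for $(x,x^*)$ and $(s,w^*)$ with $\eta=\sqrt6$. The curve in~\eqref{curve} stays within $5\|x-\bx\|$ of $\bx$, so $\|F(\gamma(t))-F(s)\|\leq(1+\eta)\rho r$ along it. The residual of $F+T$ on this curve is thus at most $(1+\eta)(\mu+\rho r)$, and
\[
V_{F+T}(x)\leq12\,r\,(e+2\rho r).
\]
Letting $r$ tend to $d(x,S)$ and using~\eqref{ge}, we obtain $(c-24\rho)\,d(x,S)\leq12e$. Taking the infimum over $x^*\in T(x)$ completes the proof.
\end{proof}

\begin{rem}
Suppose that $X$ is reflexive and that $F$ is strictly differentiable at $\bx$ with a monotone derivative $F'(\bx)$. Then $F'(\bx)+T$ is maximally monotone by Rockafellar's sum theorem~\cite{R70}, and $F-F'(\bx)$ has arbitrarily small Lipschitz constants near $\bx$. In this case metric subregularity of $F+T$ is equivalent to~\eqref{ge} for some $c>0$, with no lower threshold on $c$.
\end{rem}

\end{document}
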